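\documentclass[11pt, oneside]{article}
\usepackage{geometry}
\usepackage{amsmath,amsthm,amssymb,mathrsfs}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}{Remark}[section]
\newcommand{\vertiii}[1]{{\left\vert\kern-0.25ex\left\vert\kern-0.25ex\left\vert #1
    \right\vert\kern-0.25ex\right\vert\kern-0.25ex\right\vert}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\cov}{cov}
\DeclareMathOperator{\cum}{cum}
\DeclareMathOperator{\tr}{tr}
\newcommand{\IMSE}{\mathrm{IMSE}}

\title{A Short Proof of the Higher-order Accuracy of Flat-top Spectral Density Estimators for Functional Time Series}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Zhu and Politis estimate the spectral density kernel of a functional time series by smoothing the periodogram with a flat-top kernel. Their main theorem states that the integrated mean square error (IMSE) is $O(B_T^{2p})+O(B_T^{-1}T^{-1})$. We give a short proof of this rate. The Fourier coefficients of the estimator are exactly weighted circular autocovariances, so Parseval's identity reduces the rate to the variance of a single sample autocovariance. The proof needs no periodogram asymptotics, Riemann sums or kernel moments. The theorem is not true exactly as printed: it omits a condition on the traces of the cumulants and a mild condition on the kernel. We supply both, show by counterexamples that neither can be dropped, and prove that our trace condition is necessary and sufficient for Gaussian series. The companion results on bias, covariance and positive semi-definiteness also receive short proofs.
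\\

\noindent
{\bf Keywords:} Functional time series; spectral density kernel; flat-top kernel; circular autocovariance; integrated mean square error
\end{abstract}

\section{Introduction}

Curves recorded one after another in time are commonly modelled as a stationary sequence $\{X_t\}_{t\in\Z}$ of random elements of $L^2([0,1],\R)$; see Bosq (2000) \cite{Bosq}. The second-order behaviour of such a sequence is described by the autocovariance kernels $r_t(\tau,\sigma)=\cov(X_t(\tau),X_0(\sigma))$ or, equivalently, by the spectral density kernel
\begin{equation}\label{f}
f_\omega(\tau,\sigma)=\frac1{2\pi}\sum_{t\in\Z}e^{-i\omega t}r_t(\tau,\sigma).
\end{equation}

Panaretos and Tavakoli (2013) \cite{PT} estimated $f_\omega$ from $T$ observations by a weighted average of the periodogram over the Fourier frequencies, with a bandwidth $B_T$. Zhu and Politis (2018) \cite{ZP} took the weights from the flat-top family of Politis and Romano (1995) \cite{PR}. Their main result, Theorem 2.3, gives the rate $O(B_T^{2p})+O(B_T^{-1}T^{-1})$ for the integrated mean square error (IMSE), where $p$ measures the decay of $r_t$. Their argument imports from \cite{PT} the expansions of the mean and covariance of the periodogram. It then replaces sums by integrals through total variation estimates, and combines a Taylor expansion of $f_\omega$ with the vanishing moments of the kernel.

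Other work concerns the related lag-window estimator. For scalar series, the analysis of its IMSE lag by lag, with the variance formula of Bartlett (1946) \cite{Bar}, goes back to Lomnicki and Zaremba (1957) \cite{LZ} and Parzen (1957) \cite{Par}. Politis (2011) \cite{Pol} bounds the bias of flat-top lag windows in the lag domain. For functional series, van Delft (2020) \cite{vD} obtains rates by martingale approximation, and Kartsioukas, Stoev and Hsing (2023) \cite{KSH} obtain them under trace-norm summability. Closest to the present paper is Characiejus and Rice (2018) \cite{CR}, who extend the white noise test of Hong (1996) \cite{Hong}. They apply Parseval's identity to a functional lag-window estimator, and their Assumption 4 is the nuclear-norm form of our Condition D.

In this paper we apply the classical lag-by-lag argument directly to the estimator of \cite{ZP}, without approximating it by a lag-window estimator. Its Fourier coefficients in $\omega$ are exactly the circular autocovariances, multiplied by the flat-top function. The whole proof of the main theorem consists of this identity (Section \ref{sec.alt}), one variance bound, and the splitting of one sum (Section \ref{sec.main}). It uses no result from the papers cited above.

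The statement itself has to be corrected, because Theorem 2.3 of \cite{ZP} is false as printed. Its hypotheses control the covariance kernel of the estimator in $L^2([0,1]^4)$. The mean square error, however, involves the integral of that kernel over a diagonal, which is a null set. There is a Gaussian series satisfying all the printed hypotheses for which the IMSE is unbounded. In addition, the argument in \cite{ZP} relies on a regularity of the kernel that is not among the hypotheses. We therefore add two conditions, called D and K, and show that neither can be omitted. With them we prove the full rate, for the same estimator and all admissible bandwidths. The printed conditions on the order of the kernel and on the fourth-order cumulants are then no longer needed.

Section 2 defines the estimator and states the three theorems, numbered as in \cite{ZP}. Section 3 derives the basic identity and discusses the admissible kernels. Section 4 treats the positive semi-definite modification, and Section 5 the necessity of the added conditions. The remaining proofs are in the Appendix, Section 6.

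\section{Spectral density kernel estimation}

Let $\{X_t\}_{t\in\Z}$ be a strictly stationary, mean zero sequence in $L^2([0,1],\R)$. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|_2$ for the inner product and norm of each space $L^2([0,1]^k,\mathbb{C})$, and put
\[
(x\otimes y)(\tau,\sigma)=x(\tau)y(\sigma),\qquad r_t=\E[X_t\otimes X_0],\qquad \Var(Z)=\E\|Z-\E Z\|_2^2 .
\]
Any condition on cumulants of order $k$ is understood to include $\E\|X_0\|_2^k<\infty$. The mixing condition used in \cite{PT,ZP} is the following.\\

\noindent
{\bf Condition $\mathbf{C(l,k)}$.} For $1\le j\le k-1$,
\[
\sum_{t_1,\dots,t_{k-1}\in\Z}(1+|t_j|^l)\,\|\cum(X_{t_1},\dots,X_{t_{k-1}},X_0)\|_2<\infty .
\]
In particular, C$(p,2)$ says that $\sum_t(1+|t|^p)\|r_t\|_2<\infty$. The fourth-order cumulant kernel is defined by the identity
\begin{align}
\cov\bigl(X_a(\tau)X_b(\sigma),\,&X_{a'}(\tau')X_{b'}(\sigma')\bigr)
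=\cum\bigl(X_a(\tau),X_b(\sigma),X_{a'}(\tau'),X_{b'}(\sigma')\bigr)\nonumber\\
&+r_{a-a'}(\tau,\tau')\,r_{b-b'}(\sigma,\sigma')+r_{a-b'}(\tau,\sigma')\,r_{a'-b}(\tau',\sigma).\label{cum}
\end{align}
Variances involve the diagonal $(\tau',\sigma')=(\tau,\sigma)$, and hence the numbers
\[
g_t=\E\langle X_t,X_0\rangle,\qquad
\kappa_{u,t}=\int_0^1\!\!\int_0^1\cum\bigl(X_{t+u}(\tau),X_t(\sigma),X_u(\tau),X_0(\sigma)\bigr)\,d\tau\,d\sigma .
\]
These are the traces of the autocovariance and cumulant operators. They are well defined when $\E\|X_0\|_2^4<\infty$, by Fubini's theorem and the Cauchy--Schwarz inequality.\\

\noindent
{\bf Condition D.} $\displaystyle\sum_{t\in\Z}g_t^2<\infty$ \ and \ $\displaystyle\sup_{u\in\Z}\sum_{t\in\Z}|\kappa_{u,t}|<\infty$.\\

A \emph{flat-top kernel} is a real, even, integrable function $\Lambda$ whose Fourier transform $\lambda(s)=\int_\R\Lambda(x)e^{-isx}dx$ is square integrable, satisfies $|\lambda|\le1$, and equals $1$ on an interval $[-c,c]$ with $c>0$. It follows at once that, for every $p>0$,
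\begin{equation}\label{flat}
|1-\lambda(s)|\le 2|s/c|^p,\qquad s\in\R .
\end{equation}
We shall need square integrability in the following slightly stronger form.\\

\noindent
{\bf Condition K.} The function $\lambda^*(s)=\sup_{|t|\ge s}|\lambda(t)|$ satisfies $L=\int_0^\infty\lambda^*(s)^2ds<\infty$.\\

Given $X_0,\dots,X_{T-1}$, the sample autocovariance kernels and the periodogram kernel are\footnote{The periodogram is normalized as in \cite{PT}. The factor $(2\pi T)^{1/2}$ in equation (2) of \cite{ZP} is a misprint for $(2\pi T)^{-1/2}$.}
\begin{equation}\label{per}
\hat r_v=\frac1T\sum_{0\le t,\,t+v\le T-1}X_{t+v}\otimes X_t,\qquad
p^{(T)}_\omega=\frac1{2\pi}\sum_{|v|<T}\hat r_v\,e^{-iv\omega}.
\end{equation}
With $\omega_s=2\pi s/T$, the estimator of \cite{ZP} is
\begin{equation}\label{est}
\hat f_\omega=\frac{2\pi}T\sum_{s=1}^{T-1}W(\omega-\omega_s)\,p^{(T)}_{\omega_s},\qquad
W(x)=\sum_{j\in\Z}\frac1{B_T}\Lambda\Bigl(\frac{x+2\pi j}{B_T}\Bigr).
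\end{equation}
We assume throughout that $T\ge2$ and $1/T\le B_T\le1$, which holds for large $T$ whenever $B_T\to0$ and $B_TT\to\infty$. The order $p$ may be any real number $p\ge1$. The letter $C$ denotes constants that depend only on the process and the kernel.

The first two theorems describe the mean and covariance of $\hat f_\omega$. They are not used in the proof of the third.

\begin{theorem}\label{thm.bias}
If C$(p,2)$ holds and $\Lambda$ has bounded variation, then
\[
\sup_\omega\|\E\hat f_\omega-f_\omega\|_2=O(B_T^p)+O(B_T^{-1}T^{-1}).
\]
\end{theorem}

\begin{proof}
See Section \ref{sec.bias}.
\end{proof}

\begin{theorem}\label{thm.cov}
If C$(0,2)$ and C$(0,4)$ hold and $\Lambda$ has bounded variation, then
\[
\cov\bigl(\hat f_{\omega}(\tau,\sigma),\hat f_{\omega'}(\tau',\sigma')\bigr)=O(B_T^{-1}T^{-1})
\]
in the norm of $L^2([0,1]^4)$, uniformly in $\omega$ and $\omega'$.
\end{theorem}

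\begin{proof}
See Section \ref{sec.cov}.
\end{proof}

This contains the uniform bound $O(B_T^{-2}T^{-1})$ stated in \cite{ZP}. Now let $\mathscr F_\omega$ and $\hat{\mathscr F}_\omega$ be the integral operators on $L^2([0,1],\mathbb C)$ with kernels $f_\omega$ and $\hat f_\omega$. The Hilbert--Schmidt norm $\vertiii{\cdot}_2$ of an integral operator is the $L^2$ norm of its kernel, so
\[
\IMSE=\int_{-\pi}^\pi\E\vertiii{\hat{\mathscr F}_\omega-\mathscr F_\omega}_2^2d\omega
=\int_{-\pi}^\pi\E\|\hat f_\omega-f_\omega\|_2^2\,d\omega .
\]
The main theorem is the following.

\begin{theorem}\label{thm.mse}
If Conditions C$(p,2)$, D and K hold, then
\[
\IMSE=O(B_T^{2p})+O(B_T^{-1}T^{-1}).
\]
In particular, $\IMSE\to0$ when $B_T\to0$ and $B_TT\to\infty$, and the choice $B_T=T^{-1/(2p+1)}$ gives $\IMSE=O(T^{-2p/(2p+1)})$.
\end{theorem}

\begin{proof}
See Section \ref{sec.main}.
\end{proof}

\begin{remark}\rm
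A trace is bounded by the nuclear norm. Hence Condition D follows from the printed hypotheses C$(p,2)$ and C$(1,4)$ if these are read with nuclear norms, and it follows from them as they stand if the curves lie in a finite-dimensional subspace. It also holds for every linear process $X_t=\sum_sA_s\varepsilon_{t-s}$ with i.i.d.\ centred innovations, $\E\|\varepsilon_0\|_2^4<\infty$, and summable operator norms $\alpha_s=\|A_s\|$. Indeed, by multilinearity of cumulants, $|g_t|\le C\sum_s\alpha_{s+t}\alpha_s$ and $|\kappa_{u,t}|\le C\sum_s\alpha_{s+t+u}\alpha_{s+t}\alpha_{s+u}\alpha_s$.
\end{remark}

\begin{remark}\rm
The three proofs use flatness only through (\ref{flat}). Any kernel of order $p$ satisfies $|1-\lambda(s)|\le C|s|^p$ by Taylor's formula, so the proofs also cover the non-flat-top kernels mentioned in Remark 2.2 of \cite{ZP}.
\end{remark}

\section{Alternate form of the estimate and kernel choice}

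\subsection{Alternate form of the estimate}\label{sec.alt}

Unfolding the sum that defines $W$ gives
\begin{equation}\label{Wcoef}
\int_{-\pi}^\pi W(x)e^{iux}dx=\lambda(B_Tu),\qquad u\in\Z .
\end{equation}
The Fourier coefficients of the estimator (\ref{est}) are therefore
\begin{equation}\label{coef}
\int_{-\pi}^\pi\hat f_\omega\,e^{iu\omega}d\omega=\lambda(B_Tu)\,\hat\gamma_u,\qquad\text{where}\quad
\hat\gamma_u=\frac{2\pi}T\sum_{s=1}^{T-1}p^{(T)}_{\omega_s}e^{iu\omega_s}.
\end{equation}
Substituting (\ref{per}) and summing the geometric series in $s$, we find
\begin{equation}\label{circ}
\hat\gamma_u=\sum_{|v|<T}\Bigl(\mathbf 1\{v\equiv u\}-\frac1T\Bigr)\hat r_v ,
\end{equation}
where congruences are modulo $T$. This is the centred circular autocovariance, familiar in the scalar case; see Anderson (1971) \cite{And}. It has period $T$ in $u$. By (\ref{f}) the Fourier coefficients of $f_\omega$ are the $r_u$, so Parseval's identity gives the exact formula
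\begin{equation}\label{pars}
2\pi\,\IMSE=\sum_{u\in\Z}\E\bigl\|\lambda(B_Tu)\,\hat\gamma_u-r_u\bigr\|_2^2 .
\end{equation}
It holds in $[0,\infty]$ under C$(0,2)$ alone.

\subsection{Kernel choice}

Condition K is automatic if $\lambda$ has compact support or $|\lambda|$ is eventually monotone. It also holds if $\Lambda$ has finite total variation $V(\Lambda)$, because integration by parts gives $|\lambda(s)|\le V(\Lambda)/|s|$. Bounded variation is assumed explicitly in \cite{PT}, and is used without being assumed in Lemmas 7.2 and 7.3 of \cite{ZP}.

If $\lambda$ is Lipschitz with compact support, then $(1+|x|)\Lambda$ and $(1+|x|)\Lambda'$ are square integrable by Plancherel's theorem, so $\Lambda$ and $\Lambda'$ are integrable. All three theorems thus apply, for every $p$, to the trapezoidal, flat-top Parzen and infinitely differentiable functions used in \cite{ZP}. The trapezoid is not covered by the theorems in \cite{ZP}, since its kernel has no finite first absolute moment.

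\section{Positive semi-definite spectral estimation}

The operator $\hat{\mathscr F}_\omega$ is self-adjoint, because $W$ is real, but it may have negative eigenvalues. Following \cite{Pol,ZP}, let $\tilde{\mathscr F}_\omega$ be the operator obtained by replacing these by zero.

\begin{proposition}\label{prop.psd}
For every $\omega$,
\[
\vertiii{\tilde{\mathscr F}_\omega-\mathscr F_\omega}_2\le\vertiii{\hat{\mathscr F}_\omega-\mathscr F_\omega}_2 .
\]
Hence Theorem \ref{thm.mse} also holds for $\tilde{\mathscr F}_\omega$.
\end{proposition}

\begin{proof}
See Section \ref{sec.psd}.
\end{proof}

The proof in \cite{ZP} takes $\hat{\mathscr F}_\omega$ and $\mathscr F_\omega$ to commute, which they need not do. We use instead the standard argument for projection onto the positive cone; see Higham (1988) \cite{Hig} for matrices.

\section{Necessity of the added conditions}

For a Gaussian series the fourth-order cumulants vanish, and Condition D reduces to $\sum_tg_t^2<\infty$. In this class the condition cannot be weakened at all.

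\begin{proposition}\label{prop.gauss}
Let $\{X_t\}$ be Gaussian and satisfy C$(0,2)$. If $\sum_tg_t^2=\infty$ and $B_T\to0$, then $B_TT\cdot\IMSE\to\infty$ for every flat-top kernel. Consequently, under C$(p,2)$ and K and with $B_T=T^{-1/(2p+1)}$, the rate of Theorem \ref{thm.mse} holds for a Gaussian series if and only if D holds.
\end{proposition}

\begin{proof}
See Section \ref{sec.gauss}.
\end{proof}

The next result shows, in turn, that one cannot omit the first half of D, the second half of D, or the conditions on the kernel in Theorems \ref{thm.bias} and \ref{thm.mse}. Each part contradicts Theorem 2.3 of \cite{ZP} as printed.

\begin{proposition}\label{prop.ex}
In each of the following examples, $\|X_0\|_2$ has moments of all orders, and C$(l,2)$ and C$(l,4)$ hold for every $l$.
\begin{itemize}
\item[(i)] There is a Gaussian series such that, for every flat-top kernel and every bandwidth $B_T=T^{-\beta}$ with $0<\beta<1$, $\IMSE\to\infty$ along even $T$.
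\item[(ii)] There is a bounded series with $r_t=0$ for $t\ne0$ such that $\liminf_T(\log T)^4\,\IMSE>0$ for every flat-top kernel and every bandwidth.
\item[(iii)] There is a flat-top kernel of infinite order such that, for nonzero i.i.d.\ Gaussian data and $B_T=T^{-1/2}$, both $\IMSE$ and $\sup_\omega\|\E\hat f_\omega-f_\omega\|_2^2$ exceed a positive multiple of $(\log T)^{-4}$ along $T=4^j$, $j\ge2$.
\end{itemize}
\end{proposition}

\begin{proof}
See Section \ref{sec.ex}.
\end{proof}

\section{Appendix: Proofs}

\subsection{Proof of Theorem \ref{thm.bias}}\label{sec.bias}

By (\ref{est}), over one period we have $\int|W|\le\int_\R|\Lambda|$ and $V(W)\le V(\Lambda)/B_T$, and hence $\sup|W|\le C/B_T$. For any $\varphi$ of bounded variation on $[0,2\pi]$, comparing $\varphi$ on $[\omega_s,\omega_{s+1}]$ with $\varphi(\omega_s)$ gives
\begin{equation}\label{riem}
\Bigl|\frac{2\pi}T\sum_{s=1}^{T-1}\varphi(\omega_s)-\int_0^{2\pi}\varphi\Bigr|\le\frac{2\pi}T\bigl(V(\varphi)+|\varphi(0)|\bigr).
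\end{equation}
By (\ref{per}) and (\ref{est}),
\[
\E\hat f_\omega=\frac1{2\pi}\sum_{u\in\Z}\Bigl(1-\frac{|u|}T\Bigr)_+w_u\,r_u,\qquad
w_u=\frac{2\pi}T\sum_{s=1}^{T-1}W(\omega-\omega_s)e^{-iu\omega_s}.
\]
Apply (\ref{riem}) to $\varphi(x)=W(\omega-x)e^{-iux}$. Its integral is $\lambda(B_Tu)e^{-iu\omega}$ by (\ref{Wcoef}), and its variation is at most $V(W)+|u|\int|W|$. Thus
\[
\Bigl|\Bigl(1-\frac{|u|}T\Bigr)_+w_u-e^{-iu\omega}\Bigr|\le|1-\lambda(B_Tu)|+\frac CT\Bigl(\frac1{B_T}+|u|\Bigr).
\]
Multiply by $\|r_u\|_2$, sum over $u$, and use (\ref{flat}) and C$(p,2)$. \qed

\subsection{Proof of Theorem \ref{thm.cov}}\label{sec.cov}

We view the estimator as a quadratic form, a device also used in \cite{vD} and in Lamperski (2023) \cite{Lam}:
\[
\hat f_\omega=\sum_{a,b=0}^{T-1}A^\omega_{ab}\,X_a\otimes X_b,\qquad
A^\omega_{ab}=\frac1{T^2}\sum_{s=1}^{T-1}W(\omega-\omega_s)e^{-i(a-b)\omega_s}.
\]
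Inequality (\ref{riem}) gives $\sum_s|W(\omega-\omega_s)|\le CT$. By orthogonality of the exponentials,
\[
\sum_{a,b}|A^\omega_{ab}|^2=\frac1{T^2}\sum_{s=1}^{T-1}W(\omega-\omega_s)^2\le\frac C{B_TT}.
\]
The kernel (\ref{cum}) has $L^2([0,1]^4)$ norm at most
\[
\Gamma_{ab,a'b'}=\|\cum(X_a,X_b,X_{a'},X_{b'})\|_2+\|r_{a-a'}\|_2\|r_{b-b'}\|_2+\|r_{a-b'}\|_2\|r_{a'-b}\|_2 .
\]
By C$(0,2)$ and C$(0,4)$, the row and column sums of $\Gamma$ are at most $C$. The covariance kernel of the estimator therefore has norm at most
\[
\sum_{a,b,a',b'}|A^\omega_{ab}|\,|A^{\omega'}_{a'b'}|\,\Gamma_{ab,a'b'}
\le\frac12\sum_{a,b,a',b'}\bigl(|A^\omega_{ab}|^2+|A^{\omega'}_{a'b'}|^2\bigr)\Gamma_{ab,a'b'}\le\frac C{B_TT},
\]
as claimed. \qed

\subsection{Proof of Theorem \ref{thm.mse}}\label{sec.main}

Besides (\ref{circ}) and (\ref{pars}), only the following lemma is needed.

\begin{lemma}\label{lem}
Under C$(1,2)$ and D, we have $\E\|\hat\gamma_u-r_u\|_2^2\le C/T$ for all $|u|\le T/2$.
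\end{lemma}

\begin{proof}
Fix $|v|<T$ and let $Y_t=X_{t+v}\otimes X_t-r_v$. Integrating (\ref{cum}) over the diagonal gives Bartlett's formula
\[
\E\langle Y_t,Y_0\rangle=\kappa_{v,t}+g_t^2+\langle r_{v+t},r_{v-t}\rangle .
\]
Now $T(\hat r_v-\E\hat r_v)$ is a sum of at most $T$ terms of the stationary sequence $Y_t$. Hence, uniformly in $v$,
\[
\Var(\hat r_v)\le\frac1T\sum_{t\in\Z}|\E\langle Y_t,Y_0\rangle|
\le\frac1T\sum_{t\in\Z}\bigl(|\kappa_{v,t}|+g_t^2+\|r_t\|_2^2\bigr)\le\frac CT .
\]
Also $\|\E\hat r_v-r_v\|_2=|v|\,\|r_v\|_2/T\le C/T$, so $\E\|\hat r_v-r_v\|_2^2\le C/T$.

The absolute values of the coefficients in (\ref{circ}) add up to at most $4$. By the triangle inequality, replacing each $\hat r_v$ there by $r_v$ changes $\hat\gamma_u$ by at most $CT^{-1/2}$ in root mean square. The resulting sum consists of $r_u$, at most one further term $r_v$ with $|v|\ge T/2$, and $-T^{-1}\sum_{|v|<T}r_v$. The last two have norm at most $C/T$ by C$(1,2)$.
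\end{proof}

\noindent
{\bf Proof of Theorem \ref{thm.mse}.} Since $\lambda^*$ is nonincreasing, Condition K gives
\begin{equation}\label{tail}
\sum_{k\ne0}\lambda^*(|k|h)^2\le\frac{2L}h\qquad\text{for every }h>0 .
\end{equation}
Split the sum (\ref{pars}) according to whether $u$ lies in $U=\Z\cap(-T/2,T/2]$.

For $u\in U$, write $\lambda(B_Tu)\hat\gamma_u-r_u=\lambda(B_Tu)(\hat\gamma_u-r_u)-(1-\lambda(B_Tu))r_u$. By Lemma \ref{lem}, these terms contribute at most
\[
\frac CT\sum_{u\in\Z}\lambda(B_Tu)^2+2\sum_{u\in\Z}(1-\lambda(B_Tu))^2\|r_u\|_2^2=O(B_T^{-1}T^{-1})+O(B_T^{2p}).
\]
Here the first sum is bounded by (\ref{tail}) with $h=B_T$, and the second by (\ref{flat}) and C$(p,2)$.

Each $u\notin U$ is uniquely $v+kT$ with $v\in U$ and $k\ne0$, and then $\hat\gamma_u=\hat\gamma_v$ and $|u|\ge|k|T/2$. By (\ref{tail}) with $h=B_TT/2$, these terms contribute at most
\[
\frac{8L}{B_TT}\sum_{v\in U}\E\|\hat\gamma_v\|_2^2+2\sum_{|u|\ge T/2}\|r_u\|_2^2=O(B_T^{-1}T^{-1}).
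\]
Indeed, the first sum is at most $\sum_{v\in U}(2\|r_v\|_2^2+C/T)=O(1)$ by Lemma \ref{lem}, and the second is $O(T^{-2})$ by C$(1,2)$. \qed

\subsection{Proof of Proposition \ref{prop.psd}}\label{sec.psd}

The operator $\mathscr F_\omega$ is positive semi-definite, since $f_\omega$ is the limit of the positive semi-definite kernels $\E p_\omega^{(T)}$. Write $\hat{\mathscr F}_\omega=\tilde{\mathscr F}_\omega-\mathscr N$, where $\mathscr N\ge0$ and $\tilde{\mathscr F}_\omega\mathscr N=0$. Then
\[
\vertiii{\hat{\mathscr F}_\omega-\mathscr F_\omega}_2^2
=\vertiii{\tilde{\mathscr F}_\omega-\mathscr F_\omega}_2^2+\vertiii{\mathscr N}_2^2+2\tr(\mathscr F_\omega\mathscr N),
\]
and the last two terms are nonnegative. \qed

\subsection{Proof of Proposition \ref{prop.gauss}}\label{sec.gauss}

By (\ref{coef}), $\hat\gamma_u=\sum_{a,b}A_{ab}X_a\otimes X_b$ with real coefficients $A_{ab}=T^{-2}\sum_{s=1}^{T-1}e^{i(u-a+b)\omega_s}$, and $\sum_{a,b}A_{ab}^2\le1/T$. For a Gaussian series, (\ref{cum}) gives
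\[
\Var(\hat\gamma_u)=\sum_{a,b,a',b'}A_{ab}A_{a'b'}\bigl(g_{a-a'}g_{b-b'}+\langle r_{a-b'},r_{a'-b}\rangle\bigr).
\]
As in Section \ref{sec.cov}, the inner products contribute at most $C\sum A_{ab}^2\le C/T$ in absolute value. Substituting for $A_{ab}$ in the other part, we obtain
\[
\Var(\hat\gamma_u)\ge\frac1{T^2}\sum_{s,s'=1}^{T-1}e^{iu(\omega_s-\omega_{s'})}|d_{ss'}|^2-\frac CT,\qquad
d_{ss'}=\frac1T\sum_{a,a'=0}^{T-1}g_{a-a'}e^{-ia\omega_s+ia'\omega_{s'}} .
\]
Let $M=\lfloor c/B_T\rfloor$, which is positive for large $T$. Since $\lambda(B_Tu)=1$ for $|u|\le M$, formula (\ref{pars}) gives $2\pi\,\IMSE\ge\sum_u(1-|u|/M)_+\Var(\hat\gamma_u)$. The Fej\'er kernel $\sum_u(1-|u|/M)_+e^{iux}$ is nonnegative and equals $M$ at $x=0$. We may therefore discard the terms with $s\ne s'$, which leaves
\begin{equation}\label{lower}
2\pi\,\IMSE\ge\frac MT\Bigl(\frac1T\sum_{s=1}^{T-1}|d_{ss}|^2-C\Bigr).
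\end{equation}

Now $d_{ss}=\sum_{v=0}^{T-1}h_ve^{-iv\omega_s}$ with $h_v=(1-v/T)g_v+(v/T)g_{T-v}$. If $\bar h$ is the average of the $h_v$, the discrete Parseval identity gives
\[
\frac1T\sum_{s=1}^{T-1}|d_{ss}|^2=\sum_{v=0}^{T-1}(h_v-\bar h)^2 .
\]
For an orthonormal basis $(e_j)$ we have $g_t=\sum_j\langle r_t,e_j\otimes e_j\rangle$. Each term tends to $0$ as $t\to\infty$ and is dominated by the summable sequence $\E\langle X_0,e_j\rangle^2$, so $g_t\to0$. Hence, as $T\to\infty$, $\bar h\to0$ and $h_v\to g_v$ for each fixed $v$. By Fatou's lemma the last display tends to infinity when $\sum_tg_t^2=\infty$, and (\ref{lower}) proves the first assertion.

The second follows from the first and Theorem \ref{thm.mse}, because $B_T^{2p}=B_T^{-1}T^{-1}$ for the stated bandwidth. \qed

\subsection{Proof of Proposition \ref{prop.ex}}\label{sec.ex}

Let $N_k=4^{k^2}$, and let $\{e_{k,j}:k\ge1,\ 1\le j\le N_k\}$ be orthonormal in $L^2([0,1],\R)$. Put $m=\lceil\log_2T\rceil+1$, so that $2^m\ge2T$.\\

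\noindent
(i) With i.i.d.\ standard normal variables $\varepsilon_{k,j,t}$, define
\[
X_t=\sum_{k\ge1}\frac1{k\sqrt{N_k}}\sum_{j=1}^{N_k}\xi_{k,j,t}\,e_{k,j},\qquad
\xi_{k,j,t}=(-1)^t\,2^{-k/2}\sum_{n=0}^{2^k-1}\varepsilon_{k,j,t-n}.
\]
This series is Gaussian and stationary, with
\[
g_t=(-1)^t\sum_{k\ge1}k^{-2}\bigl(1-2^{-k}|t|\bigr)_+,\qquad
\|r_t\|_2\le\sum_{k\ge1}2^{-k^2}\mathbf 1\{|t|<2^k\}.
\]
Since $\sum_k2^{k(l+1)-k^2}<\infty$, C$(l,2)$ holds for every $l$, and C$(l,4)$ is trivial. For $|t|<T$ we have $(-1)^tg_t\ge1/(2m^2)$. For even $T$ and $s=T/2$ this gives $d_{ss}\ge T/(2m^2)$. By (\ref{lower}),
\[
2\pi\,\IMSE\ge\lfloor cT^\beta\rfloor\Bigl(\frac1{4m^4}-\frac CT\Bigr)\to\infty .
\]

\noindent
(ii) For each $k$, let $(J_{k,t})_{t\in\Z}$ be the stationary Markov chain on $\{1,\dots,N_k\}$ that at each step keeps its value with probability $\theta_k=1-2^{-k}$ and is otherwise redrawn uniformly. Let $\varepsilon_{k,t}$ be i.i.d.\ symmetric signs, and take the chains and the signs to be mutually independent. Define
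\[
X_t=\sum_{k\ge1}k^{-1}Z_{k,t},\qquad Z_{k,t}=\varepsilon_{k,t}\,e_{k,J_{k,t}} .
\]
Then $\|X_t\|_2^2=\pi^2/6$, and $r_t=0$ for $t\ne0$.

Cumulants add over the independent blocks $Z_{k,\cdot}$. Because of the signs, a fourth-order cumulant of $Z_{k,\cdot}$ vanishes unless its four times agree in pairs. If the two pairs are $t\ne0$ apart, it equals
\[
\theta_k^{|t|}\bigl(\E Z_{k,0}^{\otimes4}-\E Z_{k,0}^{\otimes2}\otimes\E Z_{k,0}^{\otimes2}\bigr)
\]
up to a permutation of the arguments. Since $\|\E Z_{k,0}^{\otimes4}\|_2=\|\E Z_{k,0}^{\otimes2}\|_2=2^{-k^2}$, its norm is at most $4\cdot2^{-k^2}\theta_k^{|t|}$, and the same bound holds for $t=0$. Moreover $\sum_t(1+|t|^l)\theta_k^{|t|}=O(2^{k(l+1)})$. So C$(l,4)$ holds for every $l$.

The coordinate of $\hat r_0$ along $e_{m,j}\otimes e_{m,j}$ is $m^{-2}T^{-1}\#\{0\le t<T:J_{m,t}=j\}$. Summing the variances of these coordinates over $j$, and using $\theta_m^T\ge1/2$, we get
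\[
\Var(\hat r_0)\ge\frac{1-1/N_m}{m^4T^2}\sum_{a,b=0}^{T-1}\theta_m^{|a-b|}\ge\frac1{4m^4}.
\]
By (\ref{circ}), $\hat\gamma_0=\hat r_0-\bar X\otimes\bar X$, where $\bar X$ is the sample mean, and $\E\|\bar X\|_2^4\le(\pi^2/6)\,\E\|\bar X\|_2^2\le C/T$. The term $u=0$ of (\ref{pars}) now gives
\[
2\pi\,\IMSE\ge\Var(\hat\gamma_0)\ge\frac1{8m^4}-\frac CT .
\]

\noindent
(iii) Let $\phi:\R\to[0,1]$ be even, infinitely differentiable, supported in $[-1,1]$ and equal to $1$ near $0$. Let $\Phi$ be its inverse Fourier transform, and take
\[
\lambda(s)=\phi(s)+\sum_{j\ge2}\frac{\phi(s-2^j)+\phi(s+2^j)}{j^2},\qquad
\Lambda(x)=\Phi(x)\Bigl(1+2\sum_{j\ge2}\frac{\cos(2^jx)}{j^2}\Bigr).
\]
Then $\Lambda$ is a flat-top kernel that decays faster than any power of $|x|$. Its moments of positive order vanish, because $\lambda$ is constant near $0$. For i.i.d.\ data, (\ref{circ}) gives $\E\hat\gamma_T=(1-1/T)r_0$, while $r_T=0$. With $T=4^j$ and $B_T=2^{-j}$ we have $\lambda(B_TT)=j^{-2}$, so by (\ref{coef})
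\[
\int_{-\pi}^\pi(\E\hat f_\omega-f_\omega)\,e^{iT\omega}d\omega=j^{-2}\Bigl(1-\frac1T\Bigr)r_0 .
\]
Hence $\int_{-\pi}^\pi\|\E\hat f_\omega-f_\omega\|_2^2\,d\omega\ge\|r_0\|_2^2/(8\pi j^4)$, and both lower bounds follow. \qed

\end{document}
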